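# Fast Approximate Chamfer Distance in Every Norm via Norming Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

The Chamfer distance between point sets $A,B\subset\mathbb R^d$ of size at most $n$ is $\mathrm{CH}(A,B)=\sum_{a\in A}\min_{b\in B}\|a-b\|$. Its fastest $(1+\varepsilon)$-approximation algorithms handle the $\ell_p$ norms with $1\le p\le 2$, in time $O(nd\cdot\mathrm{poly}(\log\log n,\log(1/\varepsilon))/\varepsilon^2)$. We obtain a better bound for **every norm**. If the norm and a subgradient can be evaluated in time $T$, our algorithm runs in time
$$O\big(n(d+T)(\log\log n+\varepsilon^{-2})\big).$$
It treats the norm as a black box and needs no embedding or hash family for it. For monotone norms we remove the $\log\log n$ term. We also show that the oracle complexity of the problem over all norms is $\Theta(n\min\{n,\varepsilon^{-2}\})$, with an upper bound that does not depend on the dimension.

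## 1 Introduction

A standard way to compare two point clouds is to charge each point of the first for its distance to the second. For a norm $\|\cdot\|$ on $\mathbb R^d$, this gives the Chamfer distance
$$\mathrm{CH}(A,B):=\sum_{a\in A}\mathsf{opt}_a,\qquad \mathsf{opt}_a:=\min_{b\in B}\|a-b\|.$$
It appears as a training loss for shape reconstruction [FSG17] and as a cheap relaxation of the Earth Mover Distance between documents [KSKW15]. Computing it directly takes $n^2$ evaluations of the norm.

Bakshi, Indyk, Jayaram, Silwal and Waingarten [BIJ+23] gave a $(1+\varepsilon)$-approximation for $\ell_1$ and $\ell_2$ in time $O(nd\log(n)/\varepsilon^2)$. They overestimate each $\mathsf{opt}_a$ by locality-sensitive hashing and then apply importance sampling. Feng and Indyk [FI25] replaced the factor $\log n$ by $\log\log n+\log(1/\varepsilon)$ for $\ell_1$. Feng and Woodruff [FW26] matched this for $\ell_2$ and nearly matched it for $1<p<2$. They also asked whether the $\log\log n$ overhead is necessary.

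### 1.1 The Importance of General Norms

Many dissimilarities are norms outside this range. Worst-case error is measured in $\ell_\infty$ or a top-$k$ norm. Images are compared in total variation norms, histograms in transportation norms, and matrices in the operator or nuclear norm.

The algorithms above rely on hash families and stable distributions that a general norm does not have. Replacing the norm by its John ellipsoid distorts distances by up to $\sqrt d$, and importance sampling then uses $\tilde O(n\sqrt d/\varepsilon^2)$ evaluations. The nearest neighbor structures for symmetric norms [ANN+17] and general norms [ANN+18] also carry extra polynomial factors in $d$, and the latter has preprocessing time exponential in $d$. We show that none of these losses is needed for the Chamfer distance.

### 1.2 Our Contributions

Table 1 compares our bounds with earlier ones. As in [FI25], inputs have polynomially bounded precision (Section 2.1).

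**Table 1.** Algorithms for $(1+\varepsilon)$-approximate Chamfer distance. Here $T$ is the time to evaluate the norm and a subgradient, which is $O(d)$ for every $\ell_p$.

| Reference | Norm | Time |
|---|---|---|
| [BIJ+23] | $\ell_1,\ell_2$ | $O(nd\log(n)/\varepsilon^2)$ |
| [FI25]; [FW26] | $\ell_1$; $\ell_2$ | $O(nd(\log\log n+\log\frac1\varepsilon)/\varepsilon^2)$ |
| [FW26] | $\ell_p$, $1<p<2$, large $d$ | $O(nd\,\mathrm{poly}(\log\log n,\log\frac1\varepsilon)/\varepsilon^2)$ |
| **Theorem 3.7** | **every norm** | $O(n(d+T)(\log\log n+\varepsilon^{-2}))$ |
| Theorem 4.4 | every monotone norm | $O(n(d+T)/\varepsilon^2)$ |
| Theorem 5.2 (lower bound) | black-box norm | $\Omega(n\min\{n,\varepsilon^{-2}\})$ oracle calls |

**General Case.** Our main result, Theorem 3.7, extends Theorems 3.4 and 4.4 of [FW26] to all norms and all dimensions. It also makes the $\log\log n$ overhead additive and removes the $\log(1/\varepsilon)$ factors.

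The idea is that $q$ points in any normed space can be told apart by far fewer than $q^2$ linear functionals, while a random sum of $m$ functionals stretches a vector by only about $\sqrt m$. We use this to estimate $\mathsf{opt}_a$ within a factor $O(q^{4/5})$ for $q$ points at once, with a constant number of inner products per point of $B$. The factor is large, but it is less than $q$, so importance sampling can shrink the set to $q^{9/10}$ points. We then choose new functionals and repeat $O(\log\log n)$ times. The hardest round is the first, where $q=n$ and we can examine very few pairs per point.

**Monotone Case.** For monotone norms, a functional can be replaced by one random coordinate, and a constant number of rounds suffices. In particular, the overhead asked about in [FW26] can be removed.

**Extensions and Theoretical Limits.** If polynomial time is allowed between oracle calls, then $O(n/\varepsilon^2)$ calls suffice for every norm. We prove a matching lower bound. It shows that Theorem 3.7 makes an optimal number of calls whenever $n^{-1/2}\le\varepsilon\le(\log\log n)^{-1/2}$.

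**Related Techniques.** We iterate the importance sampling of [BIJ+23], which [FI25] applied in two stages. Comparing two candidates through a functional that norms their difference is the Scheffé test of density estimation [DL01]. Lemma 3.2 uses the girth argument for greedy spanners [ADD+93], and an $\tilde O(q^{3/2})$ bound of the same kind for Scheffé sets appears in [KPRW25]. Our partitions use projection hashing [DIIM04], balls of random radius [Bar96], and a sampling argument in the style of [CS89]. Section 4 adapts coordinate sampling from [HNS+25] and the determinant potential of online row sampling [CMP16].

## 2 Preliminaries

### 2.1 Model and Notation

Call a linear map $\phi:\mathbb R^d\to\mathbb R$ a *functional* if $|\phi(x)|\le\|x\|$ for all $x$. On input $v$, the *oracle* returns $\|v\|$ and the coefficients of a functional $\phi_v$ with $\phi_v(v)=\|v\|$. These *norming functionals* are exactly the subgradients of the norm at $v$. We take $\phi_0=0$. By always querying the same one of $\pm v$, we ensure $\phi_{-v}=-\phi_v$. For $\ell_p$ with $p<\infty$ the coefficients are $\mathrm{sign}(v_j)(|v_j|/\|v\|_p)^{p-1}$, and for $\ell_\infty$ the functional is a signed coordinate.

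Following [FI25], input coordinates are integers of magnitude $n^{O(1)}$ and words have $\Theta(\log n)$ bits. We assume that distinct input points are at distance between $1$ and $\Delta=n^\kappa$, for a known constant $\kappa$. This is automatic for $\ell_p$ with $d\le n^{O(1)}$. Real arithmetic and uniform sampling have unit cost, and we take floors only of numbers of magnitude $n^{O(1)}$. Hidden constants never depend on the norm.

A *step* is one oracle call or $O(d)$ other operations, so it takes $O(d+T)$ time. We assume that $n$ is large and $\varepsilon^{-2}\le n$, since otherwise brute force meets our bounds. We translate an input point to the origin and delete $A\cap B$ from $A$ by hashing. If $A$ becomes empty, the answer is $0$. Otherwise $1\le\mathsf{opt}_a\le\Delta$ for all $a\in A$. Fix a nearest neighbor $b_a\in B$ of each $a$, and put
$$\sigma=\lceil n^{1/40}\rceil,\qquad \eta=1/(n^3\Delta).$$

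### 2.2 QuadTrees on a Small Set

We use the two shifted quadtrees of [FI25]. When the stored set is small, they can be searched in linear time. The proof is in Appendix A.

**Lemma 2.1.** *Let $X,Y\subset\mathbb Z^k$ have coordinates of magnitude $n^{O(1)}$, with $1\le|X|\le n^{1/4}$ and $k,|Y|\le n$. In expected time $O(nk)$ one can compute a random map $\pi:Y\to X$ such that, for all $y\in Y$,*
$$\mathbb E\|y-\pi(y)\|_\infty\le O(k)\cdot\min_{x\in X}\|y-x\|_\infty.$$

### 2.3 The Sampling Framework

**Definition 2.2.** A *$(q,F)$-estimator* takes any $Q\subseteq A$ with $|Q|\le q$. For each $a\in Q$ it returns $D_a\ge\mathsf{opt}_a$ with $\mathbb E D_a\le F\cdot\mathsf{opt}_a$. It is *linear* if it takes $O(n)$ expected steps.

Brute force is a linear $(1,1)$-estimator.

**Lemma 2.3 (Iterated Sampling).** *Suppose we have $(q_i,F_i)$-estimators for $0\le i\le r$, with integers $q_i\le q_0=n$ and with $F_r=1$. Suppose the first takes $S_0$ expected steps and the others are linear. Let $\Gamma=1+\sum_{i<r}\sqrt{F_i/q_{i+1}}$. Then a $(1\pm\varepsilon)$-approximation to $\mathrm{CH}(A,B)$ can be computed with probability $0.9$ in $O(S_0+n(r+\Gamma^2/\varepsilon^2))$ steps.*

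*Proof.* Let $t=40\Gamma/\varepsilon^2$. We maintain weights $w_a$, initially all $1$. In round $i$, divide the points of positive weight into as few groups of size at most $q_i$ as possible, and run estimator $i$ on each group. Let $W=\sum_a w_aD_a$. If $i=r$, output $W$.

Otherwise draw $s_i=\lceil t\sqrt{F_iq_{i+1}}\rceil$ independent points, choosing $a$ with probability $w_aD_a/W$. The new weight of $a$ is $W/(s_iD_a)$ times the number of times it was drawn.

**Correctness:** Let $V_i=\sum_a w_a\mathsf{opt}_a$ at the start of round $i$. Then $V_0=\mathrm{CH}(A,B)$, and the output is $V_r$. Given the weights and estimates of round $i$, the variable $V_{i+1}$ has mean $V_i$ and variance at most
$$\frac1{s_i}\sum_a\frac{w_aD_a}{W}\Big(\frac{W\mathsf{opt}_a}{D_a}\Big)^2\le\frac{WV_i}{s_i}.$$
Given only the weights, $\mathbb E W\le F_iV_i$. Hence $\mathbb E V_{i+1}^2\le(1+F_i/s_i)\,\mathbb E V_i^2$. Since $\sum_iF_i/s_i\le\Gamma/t$, we get
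$$\mathbb E V_r=V_0,\qquad \mathrm{Var}\,V_r\le(e^{\Gamma/t}-1)V_0^2\le\varepsilon^2V_0^2/20.$$
By Chebyshev's inequality, the error probability is at most $0.05$.

**Runtime:** Round $i+1$ has at most $1+t\sqrt{F_i/q_{i+1}}$ groups, each costing $O(n)$ expected steps. This also covers the $O(n+s_i)$ time needed to sample by the alias method. The expected total is $O(S_0+n(r+t\Gamma))$. Aborting at $20$ times this bound adds at most $0.05$ to the error probability. ∎

We build estimators in two ways. For small $Q$, we search from $B$ into $Q$.

**Lemma 2.4.** *Let $Q\subseteq A$ with $|Q|\le\sqrt n$, and let $\pi:B\to Q$ be given. In $O(n)$ steps one can compute, for all $a\in Q$, values with $\mathsf{opt}_a\le D_a\le\mathsf{opt}_a+2\|a-\pi(b_a)\|$.*

*Proof.* For $c\in\pi(B)$, let $\rho_c=\min\{\|b-c\|:\pi(b)=c\}$. Put $D_a=\min_c(\|a-c\|+\rho_c)$. The lower bound is the triangle inequality. For the upper bound take $c=\pi(b_a)$, which has $\rho_c\le\mathsf{opt}_a+\|a-c\|$. ∎

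For large $Q$, we work one scale at a time. Fix a sufficiently large absolute constant $C$. An *$R$-test of quality $\beta\ge1$* returns values $D_a^R\in[\mathsf{opt}_a,\infty]$ for $a\in Q$ such that
$$\Pr[D_a^R>CR]\le\beta\,\mathsf{opt}_a/R.$$

**Lemma 2.5.** *(a) Suppose $R$-tests of quality $\beta$ are available for all $R\in[1,\Delta]$. Then $O(1)$ of them give an estimator with $F=O(\sigma\beta)$.*

*(b) Let $R\in[1,\Delta]$ and $\beta\ge 1$. A random partition of $Q\cup B$ gives an $R$-test of quality $\beta+1$, in $O(n)$ further steps, provided that:*

1. *with probability at least $1-1/\Delta$, the points of $Q$ in each part have diameter at most $CR/3$;*
2. *each $a\in Q$ lies in a different part from $b_a$ with probability at most $\beta\,\mathsf{opt}_a/R$.*

*Proof.* (a) Use the $O(1)$ scales $R=\sigma^i\le\Delta$ with $i\ge0$. Let $D_a$ be the minimum of $\Delta$ and all the $D_a^R$. Then
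$$\mathbb E D_a\le C+\sum_iC\sigma^{i+1}\Pr[D_a>C\sigma^i]=O(\sigma\beta)\,\mathsf{opt}_a.$$

(b) In each part meeting both $Q$ and $B$, pick a point $c\in Q$ and find the point $b\in B$ of that part nearest to $c$. Set $D_a^R=\|a-b\|$ for all $a\in Q$ in the part. In other parts set $D_a^R=\infty$.

If the diameter bound holds and $a$ shares its part with $b_a$, then $D_a^R\le 2CR/3+\mathsf{opt}_a$. This is at most $CR$ when $\mathsf{opt}_a\le R$, and otherwise there is nothing to prove. Finally, $1/\Delta\le\mathsf{opt}_a/R$. ∎

## 3 The General Case (Arbitrary Norms)

We construct $(q,O(q^{4/5}))$-estimators in three ranges of $q$, and then combine them by Lemma 2.3.

### 3.1 Random Sums of Functionals

For a list $\Phi$ of functionals, a *random sum* is $g=\sum_{\phi\in\Phi}\xi_\phi\phi$, where the $\xi_\phi$ are independent and uniform in $[-1,1]$. It takes $|\Phi|$ steps to form and one step to evaluate. For every fixed $v$ and $u>0$,
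$$\mathbb E\,g(v)^2\le|\Phi|\,\|v\|^2,\qquad \Pr\big[|g(v)|\le u\big]\le\frac{u}{\max_{\phi\in\Phi}|\phi(v)|}.\tag{1}$$
The first bound holds because the terms are independent and centered. For the second, condition on all coefficients except that of the maximizing $\phi$.

At scale $R$, we say that $\phi$ *separates* $x$ and $y$ if $|\phi(x-y)|\ge R/4$.

**Lemma 3.1 (Splitting).** *Let $S\subseteq A\cup B$, $|\Phi|\le 2n$ and $1/n\le R\le\Delta$. In $O(|S|+|\Phi|)$ expected steps one can split $S$ into pieces so that, for all $x,y\in S$:*

1. *they lie in different pieces with probability $O(\sigma\sqrt{|\Phi|})\,\|x-y\|/R$;*
2. *if some $\phi\in\Phi$ separates them, they lie in the same piece with probability at most $\eta$.*

*Proof.* Let $w=R/(4\sigma)$ and $k=\lceil40(\kappa+3)\rceil$. Draw independent random sums $g_1,\dots,g_k$ and uniform shifts $\theta_i\in[0,1)$. Using a hash table, group the points by the key $(\lfloor g_i(x)/w+\theta_i\rfloor)_{i\le k}$, which has $O(\log n)$ bits.

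The keys of $x$ and $y$ differ in entry $i$ with probability at most $\mathbb E|g_i(x-y)|/w$, so (1) gives the first claim. Equal keys require $|g_i(x-y)|<w$ for all $i$. For a separated pair, (1) bounds the probability of this by $\sigma^{-k}\le\eta$. ∎

### 3.2 Small Sets

**Lemma 3.2.** *Given a set $Q$ of $q\ge2$ points, one can find in $O(q^{7/2})$ steps a list $\Phi$ of $O(q^{3/2})$ functionals with $\max_{\phi\in\Phi}|\phi(x-y)|\ge\|x-y\|/3$ for all $x,y\in Q$.*

*Proof.* Scan the pairs in order of decreasing distance. If the inequality fails for $\{x,y\}$, keep this pair as an edge and add $\phi_{x-y}$ to $\Phi$.

Suppose the kept edges contain a $4$-cycle, and let $\{x,y\}$ be its earliest edge. Along the other three edges, $\phi_{x-y}$ changes by $\|x-y\|$ in total. So it changes by at least $\|x-y\|/3$ on one of them. That edge has length at most $\|x-y\|$, so it would not have been kept.

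A graph on $q$ vertices with no $4$-cycle has $O(q^{3/2})$ edges [KST54]. Each of the $O(q^2)$ pairs is checked in $O(q^{3/2})$ steps. ∎

**Lemma 3.3.** *For $q\le n^{1/4}$ there is a linear $(q,O(q^{4/5}))$-estimator.*

*Proof.* We may assume $|Q|\ge2$. Take $\Phi$ from Lemma 3.2, and let $G:\mathbb R^d\to\mathbb R^{40}$ consist of $40$ independent random sums. Apply Lemma 2.1 to the images of $Q$ and $B$ under $x\mapsto\lfloor Gx\rfloor$. This gives a map $\pi:B\to Q$, to which we apply Lemma 2.4. The total is $O(q^{7/2}+n)=O(n)$ expected steps.

Let $\Lambda=\max_{x\ne y\in Q}\|x-y\|/\|G(x-y)\|_\infty$. By (1) and a union bound, $\Pr[\Lambda>\lambda]\le q^2(3/\lambda)^{40}$. Hence $\mathbb E\Lambda^2=O(q^{1/10})$.

Fix $a\in Q$ and put $c=\pi(b_a)$. We have $\|a-c\|\le\Lambda\|G(a-c)\|_\infty$. By the triangle inequality and Lemma 2.1,
$$\mathbb E\big[\|G(a-c)\|_\infty\mid G\big]=O\big(\|G(a-b_a)\|_\infty+1\big).$$
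Now Cauchy–Schwarz, (1) and $\mathsf{opt}_a\ge1$ give
$$\mathbb E\|a-c\|=O\big(q^{1/20}\sqrt{|\Phi|}\big)\,\mathsf{opt}_a=O(q^{4/5})\,\mathsf{opt}_a.\qquad∎$$

### 3.3 Intermediate Sets

We can no longer afford all pairs of $Q$, but we can still afford $\sigma$ pairs per point.

**Lemma 3.4.** *For $n^{1/4}<q\le n^{9/10}$ there is a linear $(q,O(q^{4/5}))$-estimator.*

*Proof.* Fix $R\in[1,\Delta]$. We maintain a partition of $Q\cup B$ into *cells*. Within each cell, the points of $Q$ are partitioned into *blocks*. Initially there is one cell and all blocks are singletons. For $40$ rounds, do the following in each cell.

1. Choose a leader in each block. Arrange the blocks into as few *bundles* of at most $\sigma$ blocks as possible.
2. Split the cell by Lemma 3.1, using $\phi_{x'-y'}$ for all pairs of leaders $x',y'$ in a common bundle.
3. The pieces are the new cells. The blocks of a new cell are its nonempty intersections with the bundles.

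**Runtime:** There are at most $q$ blocks overall. A round therefore uses at most $q\sigma\le n$ functionals and $O(n)$ expected steps.

**Correctness:** After $i$ rounds a cell has at most $\lceil q/\sigma^i\rceil$ blocks, so at the end it has at most one. With probability at least $1-40n^2\eta\ge1-1/\Delta$, no split leaves together two points of $Q$ that one of its functionals separates. Assume this holds.

Suppose all blocks have diameter at most $R_i$ after round $i$, where $R_0=0$. If $x,y$ lie in different blocks of a bundle, with leaders $x',y'$, then
$$\phi_{x'-y'}(x-y)\ge\|x'-y'\|-2R_i\ge\|x-y\|-4R_i.$$
So the new blocks have diameter at most $R_{i+1}=4R_i+R$. Thus $R_{40}\le4^{40}R\le CR/3$.

The points $a$ and $b_a$ end in different cells with probability $O(\sigma\sqrt{q\sigma})\,\mathsf{opt}_a/R$. Lemma 2.5 gives $F=O(\sigma^{5/2}\sqrt q)=O(n^{1/16}\sqrt q)=O(q^{3/4})$. ∎

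### 3.4 The Whole Set

When $Q=A$, a round can examine only a constant number of pairs per point. We use two batches of random pairs. After splitting by the first batch, a typical functional of the second batch separates few of the pairs that remain together. Yet it separates its own two endpoints if they are far apart. It must therefore cut one of them off from almost everything else.

Fix $R\in[1,\Delta]$ and start with the single cell $A\cup B$. In each round, *process* every cell $S$ as follows, where $m=|S|$.

1. Draw $m$ independent uniform pairs $(x,y)\in S^2$, and split $S$ by their functionals $\phi_{x-y}$. Call the pieces *subcells*.
2. In each subcell $U$, every $x\in U$ draws a uniform partner $y_x\in U$. Let $\Phi_U=(\phi_{x-y_x})_{x\in U}$.
3. In each subcell $U$, draw a uniform center in $U$ and a uniform radius in $[R,2R]$. The points of $U$ in this ball become a *finished* part.
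4. Split the rest of $U$ by $\Phi_U$. The pieces are the new cells.

Processing $S$ takes $O(m)$ expected steps. We stop when all points are finished.

**Lemma 3.5 (Progress).** *There is a constant $m_0\ge4$ such that the following holds when $m\ge m_0$. With probability at least $1/4$, a uniform point $x\in S$ is finished or lands in a new cell of size at most $m^{4/5}$.*

*Proof.* Call $(x,y,z,z')\in S^4$ a *witness* if $\phi_{x-y}$ separates $z$ and $z'$, but $z$ and $z'$ share a subcell. Fix $z,z'$, and let $p$ be the fraction of pairs in $S^2$ whose functional separates them. They share a subcell with probability at most $(1-p)^m+\eta$. Since $p(1-p)^m\le1/m$ and $\eta\le1/m$, the expected number of witnesses is at most $2m^3$.

For $x,y$ in a common subcell $U$, define
$$N(x,y)=\{z\in U:|\phi_{x-y}(z-x)|<R/4\}.$$
Call $(x,y)$ *bad* if $\|x-y\|>R$ and both $N(x,y)$ and $N(y,x)$ have more than $m^{4/5}$ points. In that case, all $z\in N(x,y)$ and $z'\in N(y,x)$ satisfy $\phi_{x-y}(z-z')>R/2$. Each bad pair thus extends to more than $m^{8/5}$ witnesses. So the expected number of bad pairs is at most $2m^{7/5}$.

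Now let $x$ be uniform in $S$. Given the subcells, $(x,y_x)$ equals any fixed ordered pair from a subcell $U$ with probability $1/(m|U|)$. In particular, its distribution is symmetric. Bad pairs occur only in subcells with $|U|>m^{4/5}$, so
$$\Pr[(x,y_x)\text{ is bad}]\le2m^{7/5}\cdot m^{-9/5}=2m^{-2/5}.$$

Let $\alpha=\Pr[\|x-y_x\|\le R]$. Given $x$ and the subcells, the center in $x$'s subcell has the same distribution as $y_x$. So $x$ is finished with probability at least $\alpha$.

With probability at least $1-\alpha-2m^{-2/5}$, the pair $(x,y_x)$ is at distance more than $R$ and is not bad. By symmetry,
$$\Pr\big[|N(x,y_x)|\le m^{4/5}\big]\ge\frac{1-\alpha}2-m^{-2/5}.$$
The functional $\phi_{x-y_x}\in\Phi_U$ separates $x$ from every point of $U\setminus N(x,y_x)$. So, except with probability $m\eta$, either $x$ is finished or its new cell is contained in $N(x,y_x)$.

Since $\max\{\alpha,(1-\alpha)/2\}\ge1/3$, the required event has probability at least $1/3-m^{-2/5}-m\eta$. This is at least $1/4$ for large $m_0$. ∎

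**Lemma 3.6.** *There is an $(n,O(n^{4/5}))$-estimator that takes $O(n\log\log n)$ expected steps.*

*Proof.* **Runtime:** Define the *level* of a cell of size $m$ as the least $j\ge1$ with $\log_2m\le(5/4)^j$. All levels are at most $J=O(\log\log n)$. Let $\Psi$ be the sum, over unfinished points, of the levels of their cells. Initially $\Psi\le2nJ$, and no point's level ever increases.

Processing a cell of size $m$ decreases $\Psi$ by at least $m/m_0$ in expectation. For $m\ge m_0$ this follows from Lemma 3.5, because a cell of size at most $m^{4/5}$ has a smaller level. For $m<m_0$ it holds because at least one center is finished. So the expected total size of the processed cells is $O(nJ)$.

**Correctness:** There are at least $\Psi/J$ unfinished points. Each round therefore multiplies $\mathbb E\Psi$ by at most $1-1/(m_0J)$. Since $\Psi\ge1$ until the end, the expected number of rounds is $O(J\log n)$.

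Consider a round that begins with $a$ and $b_a$ in one cell, and condition on the past. The ball contains exactly one of them with probability at most $\mathsf{opt}_a/R$ if they share a subcell. Each of the two splits parts them with probability $O(\sigma\sqrt n)\,\mathsf{opt}_a/R$. Summing over rounds, they end in different parts with probability $O(\sigma\sqrt n\log^2n)\,\mathsf{opt}_a/R$.

Every finished part has diameter at most $4R$. Lemma 2.5 now gives $F=O(\sigma^2\sqrt n\log^2n)=O(n^{4/5})$. ∎

### 3.5 The Algorithm

**Theorem 3.7 (Fast Chamfer Distance in Every Norm).** *For every norm on $\mathbb R^d$ and every $\varepsilon\in(0,1/2)$, a $(1\pm\varepsilon)$-approximation to $\mathrm{CH}(A,B)$ can be computed with probability $0.9$ in $O(n(\log\log n+\varepsilon^{-2}))$ steps. The running time is therefore*
$$O\big(n(d+T)(\log\log n+\varepsilon^{-2})\big).$$

*Proof.* Let $u_i=n^{0.9^i}$ and $q_i=\lfloor u_i\rfloor$. Let $r=O(\log\log n)$ be the first index with $q_r=1$. Use Lemma 3.6 for $i=0$, Lemma 3.3 or 3.4 for $0<i<r$, and brute force for $i=r$.

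For $i<r$ we have $F_i=O(u_i^{4/5})$ and $q_{i+1}\ge u_i^{9/10}/2$. Hence $\sqrt{F_i/q_{i+1}}=O(u_i^{-1/20})$. Since $u_{r-1}\ge2$, we have $u_{r-1-j}\ge2^{(10/9)^j}$, and so $\Gamma=O(1)$. Lemma 2.3 completes the proof. ∎

**Remark 3.8.** The median of $O(\log(1/\delta))$ independent runs is correct with probability $1-\delta$.

## 4 The Monotone Case

A norm is *monotone* if $\|x\|\le\|y\|$ whenever $|x_j|\le|y_j|$ for all $j$. Examples include all $\ell_p$, top-$k$, Orlicz and mixed $\ell_p(\ell_q)$ norms. For such norms, a norming functional has a substitute that can be evaluated in constant time.

### 4.1 One-Coordinate Functionals

**Lemma 4.1.** *For a monotone norm and $v\ne0$, one can sample in $O(1)$ steps a map $\psi_v(x)=\|v\|\,x_j/v_j$ such that $\psi_v(v)=\|v\|$ and $\mathbb E|\psi_v(x)|\le\|x\|$ for every $x$.*

*Proof.* Let $c_1,\dots,c_d$ be the coefficients of $\phi_v$. Changing signs of coordinates preserves the norm, so $\sum_j|c_jx_j|\le\|x\|$ for all $x$, with equality at $x=v$. Choose $j$ with probability $|c_jv_j|/\|v\|$. Then $\mathbb E|\psi_v(x)|\le\sum_j|c_jx_j|$. ∎

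The next two lemmas are proved in Appendix B. The first lets us end the iteration early. The second lets us end the partitioning of Section 3.4 early.

**Lemma 4.2.** *For a monotone norm and $q\le\min\{n,d\}^{1/4}$, there is a linear $(q,O(1))$-estimator.*

**Lemma 4.3.** *Let $S\subseteq A\cup B$ have $m$ points. One can compute $D_a\in[\mathsf{opt}_a,\infty]$ for all $a\in S\cap A$, with either of the following guarantees for each $a$ such that $b_a\in S$.*

1. *For any norm: $D_a=O(\sigma\sqrt m)\,\mathsf{opt}_a$, using $O(m)$ oracle calls and polynomial time.*
2. *For a monotone norm: $\mathbb E D_a=O(\sigma m)\,\mathsf{opt}_a$, using $O(m)$ steps and $O(m^3)$ further operations.*

### 4.2 Algorithm for Monotone Norms

**Theorem 4.4.** *For every monotone norm and $\varepsilon\in(0,1/2)$, a $(1\pm\varepsilon)$-approximation to $\mathrm{CH}(A,B)$ can be computed with probability $0.9$ in time $O(n(d+T)/\varepsilon^2)$.*

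*Proof.* By Lemma 2.3, it suffices to give a sequence of $O(1)$ linear estimators in which each factor $F$ is at most a constant times the next size $q$. Let $q_i$ be as in Theorem 3.7. Unless stated otherwise, we use the estimators of Lemmas 3.3 and 3.4.

**High dimension ($d\ge n^{1/4}$).** Run the process of Section 3.4, but set a cell aside once its size is at most $n^{1/8}$. The processed cells now have only $O(1)$ distinct levels. Renumber these levels from $1$, and let points set aside contribute $0$ to $\Psi$. The proof of Lemma 3.6 then bounds the cost by $O(n)$ expected steps.

Treat the finished parts as before, and apply Lemma 4.3(2) to each cell set aside. Such a cell has $m^3\le md$, so this takes $O(n)$ steps in total. By Markov's inequality, it adds only $O(\sigma n^{1/8})$ to the quality of the $R$-test. We obtain a linear $(n,O(n^{4/5}))$-estimator.

Continue with $q_1,q_2,\dots$. At the first $q_i\le n^{1/16}$ use Lemma 4.2, and then use brute force.

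**Low dimension ($d<n^{1/4}$).** Query $\mu_j=\|e_j\|$ for each coordinate vector $e_j$. Monotonicity and the triangle inequality give
$$\max_j\mu_j|v_j|\le\|v\|\le d\max_j\mu_j|v_j|.\tag{2}$$
Split $A\cup B$ once at scale $R/d$, using the $d$ functionals $v\mapsto\mu_jv_j$. By (2), all pieces have diameter at most $R$ with probability at least $1-4n^2\eta\ge 1-1/\Delta$. Lemmas 3.1 and 2.5 give a linear estimator with $q=n$ and $F=O(\sigma^2d^{3/2})=O(n^{4/5})$.

Continue with $q_1,q_2,\dots$. At the first $q_i\le n^{1/4}$, apply Lemma 2.1 with $k=d$ to the images of $Q$ and $B$ under $x\mapsto(\lfloor\mu_jx_j\rfloor)_j$. By (2) and $\mathsf{opt}_a\ge1$, the resulting map satisfies $\mathbb E\|a-\pi(b_a)\|=O(d^2)\,\mathsf{opt}_a$. Lemma 2.4 turns it into a linear $(q_i,O(d^2))$-estimator.

Next use the sizes $\lfloor d^{2\cdot0.9^j}\rfloor$ for $j=0,\dots,20$. The last is at most $d^{1/4}$, and for it we use Lemma 4.2. Finish with brute force. ∎

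## 5 Extensions and Theoretical Limits

For some norms the oracle dominates the cost. For example, a call for the nuclear norm computes a singular value decomposition. The next two theorems determine the number of calls needed, up to a constant factor. Their proofs are in Appendix C.

**Theorem 5.1.** *For every norm, $O(n\min\{n,\varepsilon^{-2}\})$ oracle calls and polynomial time suffice to compute a $(1\pm\varepsilon)$-approximation to $\mathrm{CH}(A,B)$ with probability $0.9$.*

**Theorem 5.2 (Oracle Lower Bound).** *Let $\varepsilon\le1/100$ and $n\ge256$. Every randomized algorithm that accesses the norm only through the oracle and computes a $(1\pm\varepsilon)$-approximation with probability $0.9$ makes $\Omega(n\min\{n,\varepsilon^{-2}\})$ calls in the worst case. This holds even for fixed sets $A,B\subset\{0,1\}^d$ with $d=O(\log n)$, and for monotone norms within a factor $1.1$ of $\ell_2$.*

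## 6 Conclusion

Fast approximation of the Chamfer distance needs no structure in the norm beyond access to its subgradients. In every normed space, $O(n(\log\log n+\varepsilon^{-2}))$ vector operations and oracle calls suffice. For black-box norms and $\varepsilon\ge n^{-1/2}$, the term $n/\varepsilon^2$ is necessary.

Our results have some limitations. We do not know whether the additive $\log\log n$ can be removed from the running time for non-monotone norms. The lower bound does not rule out a better dependence on $\varepsilon$ for a particular explicit norm. We assume polynomially bounded distances and unit-cost real arithmetic. Finally, the constants are large, and we have not run experiments.

## Appendix A. Proof of Lemma 2.1

Translate all coordinates into $[0,2^{L-1})$, where $L=\Theta(\log n)$ is a power of two. Add a common uniform shift from $\{0,\dots,2^{L-1}-1\}^k$. Say that two points *agree* at a bit position if their bits there are equal in every coordinate. For each $y\in Y$, find a point of $X$ that agrees with $y$ on the longest prefix of the $L$ positions. Do this for two independent shifts, and let $\pi(y)$ be the closer of the two answers.

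**Correctness:** This is the argument of [FI25]. Let $\rho=\min_{x\in X}\|y-x\|_\infty$. For $0\le\ell<L$, one shift puts $y$ and its nearest neighbor in different grid cells of side $2^\ell$ with probability at most $k\rho/2^\ell$. Hence
$$\Pr\big[\|y-\pi(y)\|_\infty\ge2^\ell\big]\le\min\{1,(k\rho/2^\ell)^2\}.$$
Multiplying by $2^{\ell+1}$ and summing over $\ell$ gives $O(k\rho)$.

**Runtime:** We use binary search on the prefix length [Wil83] and shorten the keys as we go [KR84]. The state is a dyadic window $W$ of positions, together with a point $x\in X$ that agrees with $y$ before $W$. The invariant is that no point of $X$ agrees with $y$ on a prefix extending beyond $W$. Initially $W$ contains all positions.

We precompute a hash dictionary. For each window $W$ and each pair $x,x'\in X$ agreeing before $W$, it maps the key
$$(W,\ \text{index of }x,\ \text{bits of }x'\text{ in the first half of }W)$$
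to one such $x'$. The search looks up the corresponding key of $y$. If it finds $x'$, it continues with $x'$ and the second half of $W$. Otherwise it continues with $x$ and the first half.

The bits of $y$ in $W$ are kept packed. After $i$ halvings they form $k$ fields of $L/2^i$ bits, stored in $\lceil k/2^i\rceil$ words of $L$ bits. To halve the window, mask out the unwanted half of every field. Then merge the words in pairs, shifting one word of each pair by half a field. The layout depends only on the window, and the dictionary uses the same layout. So iteration $i$ takes expected time $O(\lceil k/2^i\rceil)$.

We stop as soon as $|W|=1$ or $k|W|\le\frac14\log_2n$, which happens within $\log_2k+O(1)$ iterations. In the first case, one more lookup, keyed on all of $W$, finishes the search. In the second case, the answer depends only on $W$, on $x$, and on one of at most $n^{1/4}$ bit patterns, so we read it from a precomputed table. Each search thus takes $O(k)$ expected time.

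The dictionary has $O(L|X|^2)$ keys, each built in $O(k)$ time. The table has $O(L|X|n^{1/4})$ entries, each computed in $O(|X|\log n)$ time. Both costs are $O(nk)$. ∎

## Appendix B. Delayed Proofs from Section 4

*Proof of Lemma 4.2.* Assume $|Q|\ge2$, and let $h$ be the least odd integer with $h\ge2\log_2q+4$. For each unordered pair $\{x,y\}\subseteq Q$, draw $h$ independent copies of $\psi_{x-y}$. Let $M_{xy}(v)$ be the median of their absolute values at $v$. Let $\pi(b)$ be a point $x\in Q$ minimizing
$$\tau(b,x)=\max_{y\in Q\setminus\{x\}}M_{xy}(b-x),$$
and apply Lemma 2.4.

**Runtime:** Sampling takes $O(q^2h)=O(n)$ steps. Each $b$ then takes $O(q^2h)=O(d)$ operations.

**Correctness:** Fix $a\in Q$, put $b=b_a$, and suppose $c=\pi(b)\ne a$. More than half of the copies $\psi$ drawn for $\{a,c\}$ satisfy $|\psi(b-a)|\le\tau(b,a)$. More than half satisfy $|\psi(b-c)|\le\tau(b,c)\le\tau(b,a)$. Some copy satisfies both, so
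$$\|a-c\|=|\psi(a-c)|\le2\tau(b,a).$$
By Lemma 4.1 and Markov's inequality, each copy has $|\psi(b-a)|>\lambda\,\mathsf{opt}_a$ with probability at most $1/\lambda$. For $\lambda\ge8$ it follows that
$$\Pr[\tau(b,a)>\lambda\,\mathsf{opt}_a]\le q\,2^h\lambda^{-h/2}\le(8/\lambda)^2.$$
Integrating gives $\mathbb E\|a-c\|=O(\mathsf{opt}_a)$. ∎

*Proof of Lemma 4.3.* If $S\cap B=\emptyset$, return $\infty$. Otherwise maintain a list $\mathcal F$ of linear maps, initially empty, and the table
$$H(a,b)=2+\sum_{f\in\mathcal F}f(a-b)^2.$$
Handle the points $a\in S\cap A$ one at a time. Find $b\in S\cap B$ minimizing $H(a,b)$, and query $a-b$. If $\|a-b\|^2\le\sigma^2H(a,b)$, set $D_a=\|a-b\|$ and move on. Otherwise append a map to $\mathcal F$ and try $a$ again. The appended map is $\phi_{a-b}$ for part 1, and a fresh sample of $\psi_{a-b}$ for part 2.

**Runtime:** We claim that the final length $N$ of $\mathcal F$ is always $O(m)$. Associate with each $f$ the vector $u_f=(f(x))_{x\in S}$, and let $M=I+\sum_{f\in\mathcal F}u_fu_f^\top$. For $z=e_a-e_b\in\mathbb R^S$ we have $H(a,b)=z^\top Mz$. Just before $f$ is appended for the pair $(a,b)$, Cauchy–Schwarz gives
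$$\sigma^2z^\top Mz<\|a-b\|^2=(u_f^\top z)^2\le(u_f^\top M^{-1}u_f)(z^\top Mz).$$
Appending $f$ therefore multiplies $\det M$ by $1+u_f^\top M^{-1}u_f>\sigma^2$.

No pair causes two additions, so $N\le m^2$. Every entry of every $u_f$ has magnitude $n^{O(1)}$. For $\psi_v$ this holds because $v_j$ is a nonzero integer. Thus
$$\sigma^{2N}\le\det M\le(\mathrm{tr}\,M/m)^m\le n^{O(m)},$$
which proves the claim. There are $O(m)$ attempts in total. Each takes $O(1)$ steps, at most $m$ evaluations of a new map, and $O(m^2)$ further operations.

**Correctness:** If $b_a\in S$, then $D_a\le\sigma\sqrt{H(a,b_a)}$ for the final table, because entries only grow. In part 1, $H(a,b_a)\le2+N\,\mathsf{opt}_a^2$. In part 2,
$$\sqrt{H(a,b_a)}\le2+\sum_{f\in\mathcal F}|f(a-b_a)|.$$
The sum always has $O(m)$ terms, and each has expectation at most $\mathsf{opt}_a$ given the past. Both bounds follow since $\mathsf{opt}_a\ge1$. ∎

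## Appendix C. Delayed Proofs from Section 5

*Proof of Theorem 5.1.* Brute force uses $n^2$ calls. For the other bound, apply Lemma 2.3, whose proof is unchanged if we count only oracle calls.

Lemma 4.3(1) with $S=A\cup B$ is an $(n,O(n^{4/5}))$-estimator that makes $O(n)$ calls. Follow it with the estimators of Theorem 3.7 until the first $q_i\le n^{1/4}$. At that size, run the procedure of Lemma 4.2 with $\phi_v$ in place of $\psi_v$. Its correctness uses only the two properties in Lemma 4.1, which $\phi_v$ has in every norm. It makes $O(n+q_i^2)=O(n)$ calls and has $F=O(1)$. Finish with brute force. Then $r=O(1)$ and $\Gamma=O(1)$. ∎

*Proof of Theorem 5.2.* **The points.** Take $n$ strings of length $k=O(\log n)$ over $20$ letters, any two of which agree in at most $k/10$ positions. Random strings have this property with positive probability, by a Chernoff bound. Encode each letter by its indicator vector to get $x_1,\dots,x_n\in\{0,1\}^{20k}$.

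Let $a_i=(x_i,0)$, $b_j=(0,x_j)$ and $u_{ij}=(x_i,x_j)/\sqrt{2k}$. The $u_{ij}$ are nonnegative Euclidean unit vectors with pairwise inner products at most $0.55$.

**The norms.** For $Z\in\{0,1\}^{n\times n}$, define
$$\|v\|_Z=\max\Big\{\|v\|_2,\ \max_{(i,j):Z_{ij}=0}1.1\,\langle u_{ij},|v|\rangle\Big\},$$
where $|v|$ is taken coordinatewise. This is a monotone norm between $\|v\|_2$ and $1.1\|v\|_2$.

For any $v\ne0$, at most one pair $(i,j)$ satisfies $1.1\langle u_{ij},|v|\rangle>\|v\|_2$. Indeed, two such vectors $u,u'$ would have $\|u+u'\|_2>2/1.1>\sqrt{3.1}$, contradicting $\langle u,u'\rangle\le0.55$.

If such a pair exists and $Z_{ij}=0$, let the oracle return the functional $1.1\,u_{ij}$ with the signs of $v$. Otherwise let it return $v/\|v\|_2$. Both answers are norming. Each call, including the value of the norm, can thus be simulated by reading at most one entry of $Z$.

We have $\|a_i-b_j\|_Z=\sqrt{2k}\,(1.1-0.1Z_{ij})$. If $Z$ has $K$ nonzero rows, then
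$$\mathrm{CH}(A,B)=\sqrt{2k}\,(1.1n-0.1K).$$

**The distributions.** Let $\delta=\max\{25\varepsilon,4/\sqrt n\}\le1/4$. Under the distribution $\mathcal P_\pm$, the rows of $Z$ are independent. With probability $p=1/2\pm\delta$ a row has a single $1$ at a uniform position, and otherwise it is zero.

By Chebyshev's inequality, $|K-pn|\le\delta n/2$ except with probability $1/(\delta^2n)\le1/16$. A $(1\pm\varepsilon)$-approximation determines $K$ to within $11\varepsilon n<\delta n/2$. So the algorithm identifies the distribution with probability at least $0.8$ in each case. By Pinsker's inequality, the KL divergence between its two transcript distributions is $\Omega(1)$.

**Information per call.** An entry gives no information if it was read before, or if the $1$ in its row has already been found. Otherwise, suppose $j<n$ zeros have been seen in its row. The entry is then $1$ with probability
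$$\theta(p)=\frac{p}{n-pj}.$$
For $p\in[1/4,3/4]$ we have $1/(4n)\le\theta(p)\le3/n$ and $0\le\theta'(p)\le16/n$. Writing $\theta_\pm=\theta(1/2\pm\delta)$, this entry contributes divergence at most
$$\frac{(\theta_+-\theta_-)^2}{\theta_-(1-\theta_-)}=O(\delta^2/n).$$
By the chain rule, the number of calls is $\Omega(n/\delta^2)=\Omega(n\min\{n,\varepsilon^{-2}\})$. ∎
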